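# Learning from Similar Pairs When Respondents Lie: Sharp Thresholds for Multi-class Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A survey on a sensitive topic can ask respondents to name someone who shares their opinion, and a classifier can be trained on the resulting pairs. We study this problem when false answers depend arbitrarily on the respondent. Independently across respondents, each names a random member of their own class with probability at least $1-\rho$, and otherwise names anyone. The target is a fixed partition into at most $K$ classes of arbitrary sizes, each from a known family of VC dimension $d$. The learner knows the bound $\rho$.

We determine what can be learned, in the worst case over such families, for every $\rho<1$. Pairs alone determine the classes up to renaming exactly when $\rho<1/3$. For $\rho=1/3-\gamma$, the error from $n$ pairs is $\tilde O(K(d/\gamma+1/\gamma^2)/n)$, which is optimal up to logarithms for $K\ge3$, $d\ge2$ and $\gamma\le1/12$. Adding a number of labels independent of $d$ moves the threshold to exactly $1/2$. Beyond $1/2$, pairs and such labels yield for each instance a list of $\lfloor1/(1-\rho)\rfloor$ candidate classes, and no shorter list is possible when there are at least that many classes. The results concern sample size; the estimators are not computationally efficient.

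**Keywords:** similarity learning, instance-dependent noise, breakdown point, minimax rate

## 1. Introduction

Class labels are hard to collect when they record a political or religious opinion. Similarity learning offers an indirect route: it uses pairs of instances known to belong together. Bao et al. (2018) showed that such pairs, with unlabeled data, suffice for binary classification. Wu et al. (2022) observed that respondents may answer even an indirect question untruthfully. They modeled the data as a mixture of similar and dissimilar pairs, estimated the mixture weight, and corrected the risk.

That correction requires a false answer to be a random dissimilar pair. A respondent who hides an opinion does not behave this way. Whether they lie, and whom they name, depend on who they are. Wu et al. note that their model omits both this dependence and the dependence between the members of a truthful pair. They also leave multi-class problems open, and their estimator excludes balanced classes.

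The underlying question is how much lying a similarity survey can withstand. We answer it with no model for the lies, for any number of classes and any class sizes. For direct questions, the breakdown point under instance-dependent noise is $1/2$ (Massart and Nédélec, 2006). For pairs it is lower, because lies can imitate an entirely different partition. Our main structural result is that, below $1/2$, they can imitate only a few partitions, however rich the hypothesis family is.

Suppose that the classes form a fixed partition, each class lies in a family of VC dimension $d$, and each respondent lies with probability at most a known $\rho$. Our contributions are as follows.

- **Pairs alone.** The classes can be learned up to renaming if $\rho<1/3$, and in general not otherwise. At $\rho=1/3-\gamma$ we obtain the rate $K(d/\gamma+1/\gamma^2)/n$ up to logarithms, with a matching lower bound for $K\ge3$, $d\ge2$ and $\gamma\le1/12$. The factor $\gamma^{-2}$ does not multiply the dimension.
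- **A shortlist.** For $\rho=1/2-\beta$, the pairs reduce the hypothesis class to a finite set containing a nearly correct classifier. The logarithm of its size is at most $\mathrm{poly}(1/\beta)K\log K$, independently of $d$ and $n$.
- **Pairs and few labels.** For $\rho<1/2$, a number of labels independent of $d$ therefore suffices. If class sizes are bounded below, this number is independent of the target accuracy too.
- **Majority lying.** For every $\rho<1$, pairs and a number of labels independent of $d$ give lists of $\lfloor1/(1-\rho)\rfloor$ classes that contain the true class with high probability. This length is optimal when $K$ is at least that large.

Section 2 defines the problem and reviews earlier work. Section 3 introduces tests for candidate classes, and Section 4 constructs the shortlist. Section 5 gives error bounds, Section 6 gives lower bounds, and Section 7 concludes. The longer proofs are in the appendices.

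## 2. Problem Setup and Related Work

### 2.1 Preliminaries

Let $p$ be the distribution of respondents on $\mathcal X$, and let $h:\mathcal X\to[K]$ be the target, with $K\ge2$. Its classes are $A_k=h^{-1}(k)$, with masses $\pi_k=p(A_k)$ and conditional distributions $p_k=p(\cdot\mid A_k)$. Classes may be empty. For a classifier $g$, define

$$\mathrm{err}(g)=p(g\ne h),\qquad \mathrm{err}^\circ(g)=\min_\sigma p(\sigma\circ g\ne h),$$

where $\sigma$ ranges over permutations of $[K]$. Pairs carry no class names, so $\mathrm{err}^\circ$ is the appropriate error when there are no labels.

We write $p^2=p\otimes p$ and use the convention $0/0=0$. The symbols $c,c_0$ denote positive absolute constants, and $\mathrm{poly}$ denotes a polynomial with absolute coefficients. Throughout, $n\ge2$ and $0<\delta<1/2$.

### 2.2 Pairs from Untruthful Respondents

**Assumption 1** *(Classes). Every nonempty class belongs to a known family $\mathcal C$ of VC dimension at most $d$, where $d\ge1$.*

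We take $\mathcal C$ countable to avoid questions of measurability. Let $\mathcal H$ be the set of maps $\mathcal X\to[K]$ whose nonempty level sets, called *cells*, belong to $\mathcal C$.

**Assumption 2** *(Bounded lying). The pairs $(x,x')$ are i.i.d. The respondent $x$ has distribution $p$. Given $x$, the partner $x'$ has distribution*

$$P_x=(1-\rho)\,p_{h(x)}+\rho\,Q_x, \tag{1}$$

*where $Q_x$ is an arbitrary unknown distribution depending on $x$.*

Let $P$ denote the law of a pair. Since $Q_x$ may contain a multiple of $p_{h(x)}$, the number $\rho$ is only an upper bound on each respondent's probability of lying. The learner knows $\rho$, but not $p$, the $\pi_k$ or the $Q_x$. No separate unlabeled sample is needed. When labels are used, they are i.i.d. examples $(x,h(x))$ with $x\sim p$, independent of the pairs.

Assumption 2 says exactly that $P_x\ge(1-\rho)p_{h(x)}$. It therefore covers several situations.

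- **Random contamination.** The model of Wu et al. (2022) with deterministic labels satisfies (1), with $p$ the law of the first coordinate and $\rho$ the largest class-wise noise rate. For balanced classes this is their $\rho_{\mathrm d}$.
- **Dependent partners.** Suppose that lies have probability at most $\rho_0$, and that a truthful partner has an unknown density of at least $\omega$ relative to $p_{h(x)}$. Then (1) holds with $1-\rho=\omega(1-\rho_0)$.
- **Overlapping classes.** Suppose that the opinion $Y$ is random, with $\Pr(Y=h(x)\mid x)\ge\lambda>1/2$, so that $h$ is the Bayes classifier. Let truthful partners come from $p(\cdot\mid Y)$, and let lies have probability at most $\rho_0$ given $(x,Y)$. Then (1) holds with $1-\rho=(1-\rho_0)\lambda^2\min_k\pi_k/\Pr(Y=k)$.

### 2.3 Related Work

The closest work is Wu et al. (2022). Their method allows arbitrary class overlap and can be a convex program, and we claim neither property. It needs two unbalanced classes, instance-independent noise, and an irreducibility condition to estimate that noise. Bao et al. (2022) treat balanced binary classes, and Dan et al. (2021) treat instance-independent corruption of similar and dissimilar pairs. Multi-class methods for noisy similarity use a class-level confusion matrix, together with anchor points (Wu et al., 2020) or a sufficiently scattered condition (Nguyen et al., 2023). These results do not cover arbitrary $Q_x$.

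Truthful pairs are conditionally independent views, for which very few labels are known to suffice (Balcan and Blum, 2010). Expansion conditions relax this independence (Balcan et al., 2004; Wei et al., 2021; HaoChen et al., 2021). The last two works allow pairs that cross classes, but their bounds retain a term proportional to the crossing rate. Our identification argument in Section 3.1 is an expansion argument. The bound on each respondent's lying makes the error vanish.

Our tests resemble the $(\alpha,\beta)$-clusters of Mishra et al. (2007), and Balcan et al. (2013) bound the number of related communities in a given network. Those works observe the whole network, whereas we observe one partner per sampled respondent and must classify new instances. Combining a short list with a few trusted examples follows the semi-verified model of Charikar et al. (2017). Our greedy approximation of the pair distribution is in the spirit of weak regularity (Frieze and Kannan, 1999). For list prediction from ordinary labels, see Charikar and Pabbaraju (2023).

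## 3. Learning from Untruthful Pairs

### 3.1 Identification below One Third

**Proposition 1** *Let $\rho<1/3$ and $g:\mathcal X\to[K]$. Then $P_x\{x':g(x')\ne g(x)\}<1/3$ for almost every $x$ if and only if $g$ is almost everywhere a function of $h$.*

**Proof** If $g$ is a function of $h$, the probability is at most $\rho$. Otherwise, for a set of $x$ of positive mass, the value $g(x)$ is shared by at most half of the class of $x$. There the probability is at least $(1-\rho)/2>1/3$. ∎

The target is thus the finest partition that every respondent leaves with probability below $1/3$. Testing this condition over all of $\mathcal H$, with gap $\gamma=1/3-\rho$, would put a factor $d/\gamma^2$ in the bound. It also says nothing once $\rho\ge1/3$. We address both problems by first screening the candidate classes.

### 3.2 Screening Candidate Classes

Let $\mathcal R_L$ consist of the subsets of $\mathcal X^2$ computed by Boolean circuits of fan-in two with at most $L$ nodes, where $L\ge10$. The inputs are constants and indicators $\mathbf 1[x\in C]$ or $\mathbf 1[x'\in C]$ with $C\in\mathcal C$.

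Given $n$ pairs, let $\hat P$ be their empirical measure and $\hat p$ its first marginal. For $R\subseteq B\times B$, put

$$T_B(R)=\frac{p^2(R)}{p(B)},\qquad \hat T_B(R)=\frac{\hat p^2(R)}{\hat p(B)}.$$

If $B$ is a class, $T_B(R)$ is the probability of $R$ in a fully truthful survey. Fix $0<\beta\le1-\rho$, and set

$$\eta=\frac\beta{100},\qquad u=c_0\frac{Ld\log(nL)+\log(1/\delta)}{\beta n},\qquad s=40u.$$

A set $B\in\mathcal C$ *passes* if, for all $R\in\mathcal R_L$ with $R\subseteq B\times B$ and all $C\in\mathcal C$,

$$\hat P(R)\ge(1-\rho-\beta/4)\,\hat T_B(R)-20u,$$

$$\hat P((C\setminus B)\times B)\le(\rho+\beta/4)\,\hat p(C\setminus B)+20u.$$

The first test requires members of $B$ to name all parts of $B$. The second requires outsiders to name $B$ rarely.

**Lemma 1** *For a suitable $c_0$, the following hold with probability at least $1-\delta$.*

*(a) Every $R\in\mathcal R_L$ satisfies $|\hat P(R)-P(R)|\le\eta P(R)+u$. If also $R\subseteq B\times B$ with $B\in\mathcal C$, then $|\hat T_B(R)-T_B(R)|\le5\eta T_B(R)+12u$.*

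*(b) Every nonempty class passes.*

*(c) Every passing $B$ satisfies, for the same $R$ and $C$ as in the tests,*

$$P(R)\ge(1-\rho-\beta/2)\,T_B(R)-s, \tag{2}$$

$$P((C\setminus B)\times B)\le(\rho+\beta/2)\,p(C\setminus B)+s. \tag{3}$$

Appendix A gives the proof.

## 4. A Shortlist Independent of the Dimension

In this section $\rho=1/2-\beta$, and we work on the event of Lemma 1. Set

$$\nu=\frac{\beta^3}{96},\quad m=\left\lceil\frac{16}{(\beta\nu)^2}\right\rceil,\quad L=20m,\quad \Lambda=\frac{32(m+1)}{\beta^3},\quad r_0=\frac{(2\Lambda+18)Ks}{\beta}.$$

Sets that are far from every class may pass. However, passing sets cannot overlap slightly or differ slightly, except at the scale of the sampling error.

**Lemma 2** *Let $B$ and $C$ pass.*

*(a) If $p(B\cap C)\ge4s/\beta$, then $p(B\cap C)\ge(\beta/2)\max\{p(B),p(C)\}$.*

*(b) If $p(B\setminus C)>4s/\beta$, then $p(B\setminus C)>(\beta/2)\,p(B)$.*

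A family of VC dimension $d$ can contain exponentially many sets with these pairwise properties. The next lemma shows that only boundedly many near a given class can pass.

**Lemma 3** *Let $A$ be a class with $p(A)\ge\Lambda s$. Let $\mathcal F$ be a family of passing sets with $p(A\cap B)\ge4s/\beta$ for all $B\in\mathcal F$, and $p(B\triangle C)>8s/\beta$ for distinct $B,C\in\mathcal F$. Then $|\mathcal F|\le M$, where $M$ depends only on $\beta$ and $\log M\le\mathrm{poly}(1/\beta)$.*

The idea is that each passing set accounts for some of the mass of $P$. That mass is limited, so a few passing sets account for nearly everything that the others do. These few define a kernel of bounded Hilbert–Schmidt norm, although $P$ itself may have no density. The kernel separates all members of $\mathcal F$, and compactness bounds their number.

Let $\mathcal V$ be the set of $g\in\mathcal H$ all of whose cells pass. The *shortlist* $\mathcal G$ is a maximal subset of $\mathcal V$ whose distinct members satisfy $\hat p(g\ne g')>2r_0$.

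**Theorem 1** *Under Assumptions 1 and 2 with $\rho=1/2-\beta<1/2$, with probability at least $1-\delta$, we have $|\mathcal G|\le(KM+1)^K$, and some $g^*\in\mathcal G$ satisfies*

$$\mathrm{err}(g^*)\le r:=3r_0\le\mathrm{poly}(1/\beta)\,\frac{K(d\log n+\log(1/\delta))}{n}.$$

Appendix B proves these three statements. It remains to select a member of $\mathcal G$, as in Algorithm 1.

**Algorithm 1** Classification from untruthful pairs.

> **Stage 1. Build the shortlist.** Compute $\mathcal G$ from $n$ pairs. If no labels are available, do so with the bound $\rho=1/3$, so that $\beta=1/6$.
>
> **Stage 2, with labels.** Return a member of $\mathcal G$ with the fewest mistakes on the labeled sample.
>
> **Stage 2, without labels, for $\rho=1/3-\gamma$.**
>
> 1. Draw $n$ new pairs. Let $\tilde{\mathbb E}$ denote their average and $\tilde p$ their empirical first marginal. Put $w=n^{-1}\log(4|\mathcal G|^2K^K/\delta)$ and $\Delta=r+3w/\gamma$.
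> 2. For $g,g'\in\mathcal G$ and $\tau:[K]\to[K]$, define
> $$\xi_{g,g',\tau}(x,x')=\mathbf 1[g(x)\ne\tau(g'(x))]\left(\mathbf 1[g(x')\ne g(x)]-\tfrac13\right).$$
> Call $g$ *admissible* if $\tilde{\mathbb E}\,\xi_{g,g',\tau}\le2\Delta$ for all $g'$ and $\tau$.
> 3. Return an admissible $g$ minimizing $\max_{g'\text{ admissible}}\min_\tau\tilde p(g'\ne\tau\circ g)$.

Step 2 is a sample version of Proposition 1, and Step 3 chooses a finest surviving partition. If a required set is empty, the output is arbitrary.

## 5. Error Bound Analysis

**Theorem 2** *(Pairs alone). Under Assumptions 1 and 2 with $\rho=1/3-\gamma<1/3$, Algorithm 1 uses $2n$ pairs and no labels. With probability at least $1-2\delta$, its output satisfies*

$$\mathrm{err}^\circ(\hat g)\le\frac cn\left(\frac{K(d\log n+\log(1/\delta))}{\gamma}+\frac{K\log K+\log(1/\delta)}{\gamma^2}\right).$$

For fixed $\gamma$, this has the order of the standard VC bound for $n$ clean labels, up to logarithms. It does not depend on the class sizes.

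**Theorem 3** *(Pairs and labels). Under Assumptions 1 and 2 with $\rho=1/2-\beta<1/2$, run Algorithm 1 with $n$ pairs and $t$ labels. With probability at least $1-2\delta$,*

$$\mathrm{err}(\hat g)\le\mathrm{poly}(1/\beta)\left(\frac{K(d\log n+\log(1/\delta))}{n}+\frac{K\log K+\log(1/\delta)}{t}\right).$$

*Let $\pi_{\min}$ be the smallest positive class mass. If $t\ge\mathrm{poly}(1/\beta)(K\log K+\log(1/\delta))/\pi_{\min}$, the second term can be omitted.*

Both proofs are in Appendix C. At $\rho\ge1/2$, a respondent can imitate members of two classes at once. The pairs can still exclude most classes.

**Theorem 4** *(Lists). Let $1\le\ell<K$ be an integer and $0<\varepsilon<1$. Suppose that Assumptions 1 and 2 hold with $\rho=\ell/(\ell+1)-\beta$, where $\beta>0$. There is a learner using*

$$n\le d\log(d+1)\,\mathrm{poly}\!\left(\frac K{\beta\varepsilon}\right)\ \text{pairs}\qquad\text{and}\qquad t\le\mathrm{poly}\!\left(\frac K{\beta\varepsilon}\right)\ \text{labels}$$

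*that outputs sets $H(x)\subseteq[K]$ with $|H(x)|\le\ell$ and $\mathbb E\,p\{x:h(x)\notin H(x)\}\le\varepsilon$.*

The smallest permitted length is $\ell=\lfloor1/(1-\rho)\rfloor$. Appendix D describes the learner and proves the theorem.

## 6. Lower Bounds

**Theorem 5** *The following statements concern problems satisfying Assumptions 1 and 2. They hold for randomized learners, even if $p$ is known.*

*(a) Let $K\ge3$, $d\ge2$ and $\rho=1/3-\gamma$ with $0<\gamma\le1/12$. There is a family $\mathcal C$ such that every learner using $n$ pairs and no labels has, on some problem,*

$$\mathbb E\,\mathrm{err}^\circ(\hat g)\ge c\min\left\{1,\frac Kn\left(\frac d\gamma+\frac1{\gamma^2}\right)\right\}.$$

*(b) Let $\rho\ge1/3$. There are two problems with two balanced classes and $d=2$ on one of which $\mathbb E\,\mathrm{err}^\circ(\hat g)\ge1/4$, for any learner using only pairs.*

*(c) Let $K\ge\ell+1$ and $\rho\ge\ell/(\ell+1)$. For every $d$ there is a family $\mathcal C$ with the following property. Any learner using arbitrarily many pairs, $t$ labels and lists of length at most $\ell$ misses the true class with probability at least $(1-t/d)/(\ell+1)$ on some problem.*

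Appendix E gives the constructions. Part (a) matches Theorem 2 up to logarithms. Parts (b) and (c) show that the thresholds in Theorems 2–4 are exact.

## 7. Conclusion

For a fixed partition with classes of finite VC dimension, bounded but otherwise arbitrary lying has exact thresholds. Below $1/3$, pairs replace labels except for naming the classes. Below $1/2$, they replace all but a number of labels independent of the dimension. At every higher rate they support lists of optimal length.

Several limitations remain. Our estimators search over $\mathcal C$, the powers of $1/\beta$ are large, and the lies must be independent across respondents. Finding efficient algorithms that reach these thresholds for specific families is open.

## Appendix A. Proof of Lemma 1

We use the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1). For a family of sets with shatter coefficient $\mathbb S$, put $v=(\log\mathbb S(2n)+\log(8/\delta))/n$. With probability at least $1-\delta$, every set $R$ in the family satisfies

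$$P(R)-\hat P(R)\le2\sqrt{vP(R)},\qquad \hat P(R)-P(R)\le2\sqrt{v\hat P(R)}. \tag{4}$$

These imply $|\hat P(R)-P(R)|\le\eta P(R)+4v/\eta$. There are $L^{O(L)}$ circuit shapes, and each input has at most $2(2n+1)^d+2$ patterns on $2n$ pairs. Hence $\log\mathbb S(2n)=O(Ld\log(nL))$ for $\mathcal R_L$, proving the first claim in (a).

That claim also controls $\hat p-p$ on $B$ and on every section of $R$, because fixing one coordinate replaces some inputs by constants. If $p(B)\le10u$, both $T_B(R)$ and $\hat T_B(R)$ lie in $[0,12u]$. Otherwise $\hat p(B)=(1+z)p(B)$ with $|z|\le\eta+u/p(B)\le0.11$. Integrating the bounds for sections gives

$$|\hat p^2(R)-(\hat p\otimes p)(R)|\le\eta(\hat p\otimes p)(R)+u\hat p(B),$$

$$|(\hat p\otimes p)(R)-p^2(R)|\le\eta p^2(R)+up(B).$$

Thus $|\hat p^2(R)-p^2(R)|\le3\eta p^2(R)+3up(B)$. Since $T_B(R)\le p(B)$, we get

$$|\hat T_B(R)-T_B(R)|\le\frac{4\eta T_B(R)+4u}{0.89},$$

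which completes (a).

For a class $A$, Eq. (1) gives $P(R)\ge(1-\rho)T_A(R)$. It also gives $P(S\times A)\le\rho p(S)$ for $S=C\setminus A$. By (a),

$$\hat P(R)\ge(1-\rho-\eta)T_A(R)-u,\qquad \hat P(S\times A)\le(\rho+\eta)p(S)+u.$$

Applying (a) to the right sides of the tests, and using $6\eta\le\beta/4$, proves (b). Conversely, for a passing $B$ and $S=C\setminus B$, part (a) gives

$$P(R)\ge(1-\rho-\beta/4-6\eta)T_B(R)-33u,$$

$$P(S\times B)\le(\rho+\beta/4+2\eta)p(S)+22u.$$

This proves (c). ∎

## Appendix B. Proofs for Section 4

Here the coefficients in (2) and (3) are $a_+=(1+\beta)/2$ and $a_-=(1-\beta)/2$.

### B.1 Proof of Lemma 2

For (a), let $S=B\cap C$. Apply (2) to $S\times C$ inside $C\times C$, and to $S\times(B\setminus C)$ inside $B\times B$. These are disjoint subsets of $S\times\mathcal X$, so

$$p(S)\ge a_+p(S)\left(2-\frac{p(S)}{p(B)}\right)-2s.$$

Hence $a_+p(S)/p(B)\ge\beta-2s/p(S)\ge\beta/2$. The same argument applies with $B$ and $C$ exchanged.

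For (b), let $S=B\setminus C$, and suppose that $0<p(S)\le\beta p(B)/2$. By (2) for $B$ and (3) for $C$,

$$a_+(1-\beta/2)p(S)-s\le P(S\times(B\cap C))\le a_-p(S)+s.$$

Therefore $p(S)\le4s/\beta$. ∎

### B.2 Proof of Lemma 3

Write $\pi=p(A)$. Since $A$ passes, Lemma 2(a) shows that every $B\in\mathcal F$ satisfies

$$\beta\pi/2\le p(B)\le2\pi/\beta,\qquad p(A\cap B)\ge\beta p(B)/2.$$

Our choice of $\Lambda$ ensures $s\le\beta\nu\pi/8$. All sets to which we apply (2) below belong to $\mathcal R_{20m}$.

**Step 1: the family is nearly contained in a set of bounded mass.** Start with $W_0=\emptyset$. While some $B_i\in\mathcal F$ has $p(B_i\setminus W_{i-1})>\nu\pi$, put $W_i=W_{i-1}\cup B_i$.

The rectangles $(A\cap B_i)\times(B_i\setminus W_{i-1})$ are disjoint subsets of $A\times\mathcal X$. By (2), each has $P$-mass at least $\beta\nu\pi/4-s\ge\beta\nu\pi/8$. The process therefore stops within $8/(\beta\nu)<m$ steps. Its final set $W$ satisfies

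$$p(W)\le\frac{16\pi}{\beta^2\nu}\le m\nu\pi,\qquad p(B\setminus W)\le\nu\pi\quad(B\in\mathcal F).$$

**Step 2: one kernel nearly dominates the family.** Let $\kappa_B=\mathbf 1_{B\times B}/p(B)$ and $\Phi_0=0$. While some $C_j\in\mathcal F$ has $\int(\kappa_{C_j}-\Phi_{j-1})_+\,dp^2>6\nu\pi$, put $\Phi_j=\max\{\Phi_{j-1},\kappa_{C_j}\}$.

For $j\le m$, order $C_1,\dots,C_j$ by increasing mass. Assign each point of $U_j=\bigcup_{i\le j}C_i\times C_i$ to the first square containing it. On the piece assigned to $C_i$ we have $\Phi_j=\kappa_{C_i}$. Summing (2) over the pieces gives

$$P(R\cap U_j)\ge a_+\int_R\Phi_j\,dp^2-js, \tag{5}$$

both for $R=\mathcal X^2$ and for $R=(B\setminus C)\times C$ with $B,C\in\mathcal F$. Taking $R=\mathcal X^2$ and using Step 1,

$$3j\nu\pi-js<P(U_j)\le p\Big(\bigcup_{i\le j}C_i\Big)\le(m+j)\nu\pi.$$

As $s\le\nu\pi$, this forces $j<m$. So the process stops, and its final kernel $\Phi$ satisfies

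$$\int\Phi^2\,dp^2\le m,\qquad \int(\kappa_B-\Phi)_+\,dp^2\le6\nu\pi\quad(B\in\mathcal F). \tag{6}$$

The first inequality uses $\int\kappa_{C_i}^2\,dp^2=1$.

**Step 3: the kernel separates the family.** Define $f_B(x)=\int_B\Phi(x,x')\,dp(x')$. Take distinct $B,C\in\mathcal F$. After exchanging them if necessary, $S=B\setminus C$ has mass above $4s/\beta$. Lemma 2(b) then gives $p(S)>\beta^2\pi/4$. By (6),

$$\int_Sf_B\,dp\ge p(S)-6\nu\pi.$$

By (5), and (3) for $C$,

$$\int_Sf_C\,dp\le\frac{a_-p(S)+(m+1)s}{a_+}\le(1-\beta)p(S)+2(m+1)s.$$

Both $6\nu\pi$ and $2(m+1)s$ are at most $\beta^3\pi/16\le\beta p(S)/4$. Thus $\int_S(f_B-f_C)\,dp\ge\beta p(S)/2$. By Cauchy–Schwarz,

$$\|f_B-f_C\|_{L^2(p)}\ge\theta:=\beta^2\sqrt\pi/4.$$

**Step 4: counting.** Put $q=\sqrt{32/\beta^5}$, so that $\|\mathbf 1_B\|_{L^2(p)}\le q\theta$ for $B\in\mathcal F$. By (6), the integral operator with kernel $\Phi$ has norm at most $\sqrt m$. At most $16q^2m$ of its singular values exceed $1/(4q)$.

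Projecting onto the corresponding singular vectors moves each $f_B$ by at most $\theta/4$. The projections are $\theta/2$-separated and lie in a ball of radius $q\theta\sqrt m$. Comparing volumes gives

$$|\mathcal F|\le M:=(1+4q\sqrt m)^{16q^2m}.\qquad∎$$

### B.3 Proof of Theorem 1

Call a class *large* if its mass is at least $\Lambda s$. Let $D$ be the union of the other classes, so $p(D)\le K\Lambda s$. For each large class, take a maximal family as in Lemma 3. Their union $\mathcal F^*$ has at most $KM$ members.

Call a passing set $B$ *represented* if $p(A\cap B)\ge4s/\beta$ for some large class $A$. By maximality, such a set differs from a member of $\mathcal F^*$ on mass at most $8s/\beta$.

Suppose that $B$ passes but is not represented. For $x$ in a large class $A$,

$$P_x(B)\le\rho+\frac{p(A\cap B)}{p(A)}\le\frac12-\beta+\frac4{\beta\Lambda}\le\frac12.$$

Together with (2), this yields

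$$a_+p(B)-s\le P(B\times B)\le p(B)/2+p(B\cap D).$$

So $p(B)\le2(p(B\cap D)+s)/\beta$. The cells of any $g\in\mathcal V$ are disjoint, so its unrepresented cells have total mass at most $2K(\Lambda+1)s/\beta$.

Give each $g\in\mathcal V$ a record with $K$ entries. Entry $k$ is a member of $\mathcal F^*$ close to $g^{-1}(k)$ if that set is represented, and is blank otherwise. If $g$ and $g'$ have the same record, then

$$p(g\ne g')=\sum_kp\big(g^{-1}(k)\setminus g'^{-1}(k)\big)\le\frac{16Ks}\beta+\frac{2K(\Lambda+1)s}\beta=r_0.$$

Applying Lemma 1(a) to each summand shows that, for all $g,g'\in\mathcal H$,

$$|\hat p(g\ne g')-p(g\ne g')|\le\eta\,p(g\ne g')+Ku.$$

Since $Ku\le r_0/100$, distinct members of $\mathcal G$ have distinct records. This proves $|\mathcal G|\le(KM+1)^K$.

Finally, $h\in\mathcal V$ by Lemma 1(b). By maximality, some $g^*\in\mathcal G$ has $\hat p(g^*\ne h)\le2r_0$, and hence $\mathrm{err}(g^*)\le3r_0$. ∎

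## Appendix C. Proofs of Theorems 2 and 3

We condition on a first-stage sample for which Lemma 1, and hence Theorem 1, holds.

### C.1 Proof of Theorem 2

For a triple $(g,g',\tau)$, let $S=\{g\ne\tau\circ g'\}$. Both $\xi_{g,g',\tau}$ and $\mathbf 1_S$ have range of length at most one and variance at most $p(S)$. We apply Bernstein's inequality and a union bound over all triples. With probability at least $1-\delta$, each of these variables $V$ satisfies

$$|\tilde{\mathbb E}V-\mathbb EV|\le\sqrt{2p(S)w}+2w/3\le\gamma p(S)/4+3w/\gamma. \tag{7}$$

*The classifier $g^*$ is admissible.* In a truthful pair, both members have marginal $p$ and share their class. Thus $g^*$ separates a truthful pair with probability at most $2r$. By (1),

$$\mathbb E\,\xi_{g^*,g',\tau}\le\rho p(S)+2r-p(S)/3=-\gamma p(S)+2r.$$

By (7), the empirical mean is at most $2\Delta$.

*Every admissible $g$ is nearly a function of $h$.* Let $\tau(k)$ be a most probable value of $g$ on $A_k$. Put $S_0=\{g\ne\tau\circ h\}$ and $S=\{g\ne\tau\circ g^*\}$, so that $p(S\triangle S_0)\le r$. For almost every $x\in S_0$, at most half of its class shares the value $g(x)$. Hence

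$$P_x\{x':g(x')\ne g(x)\}\ge(1-\rho)/2=1/3+\gamma/2.$$

It follows that $\mathbb E\,\xi_{g,g^*,\tau}\ge\gamma p(S_0)/2-r$. Admissibility and (7) give $2\Delta\ge\gamma p(S_0)/4-2\Delta$, that is,

$$p(g\ne\tau\circ h)\le e:=16\Delta/\gamma. \tag{8}$$

*The output does not merge classes.* Note that $\Delta\le e/48$. By (8), every admissible classifier is within $e+r$ of a function of $g^*$. By (7), the objective in Step 3 is at most $2e$ at $g^*$, and therefore at $\hat g$. Taking $g'=g^*$ in that objective and applying (7) again gives a map $\tau'$ with $p(h\ne\tau'\circ\hat g)\le3e$.

Outside a set of mass $4e$, we now have both $\hat g=\tau\circ h$ and $h=\tau'\circ\hat g$. There, the values of $h$ and $\hat g$ correspond one to one. Extending this correspondence to a permutation gives

$$\mathrm{err}^\circ(\hat g)\le4e=64r/\gamma+192w/\gamma^2.$$

Since $\beta=1/6$, the number $M$ is an absolute constant. Substituting $r$ and $w$ proves the theorem. ∎

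### C.2 Proof of Theorem 3

Apply (4) to the labeled sample and the sets $\{g\ne h\}$ with $g\in\mathcal G$. With probability at least $1-\delta$,

$$\mathrm{err}(\hat g)\le c(r+v),\qquad v=\frac{\log|\mathcal G|+\log(1/\delta)}t.$$

This is the first claim.

The condition on $t$ ensures $cv\le\beta\pi_{\min}/4$. If $v\le r$, the error is at most $2cr$. Otherwise it is at most $\beta\pi_{\min}/2$. In that case Lemma 2(b) gives $p(A_k\setminus\hat g^{-1}(k))\le4s/\beta$ for every class of positive mass. Summing over $k$ yields $\mathrm{err}(\hat g)\le4Ks/\beta\le r$. ∎

## Appendix D. Proof of Theorem 4

Put

$$\pi_0=\frac\varepsilon{8K},\qquad \zeta=\frac\beta{50},\qquad \nu=\frac{\varepsilon\zeta\pi_0}{200K}.$$

We use Lemma 1 with $\delta=\varepsilon/8$, and choose $t$, $L$ and $n$ at the end. We will have $u\le\zeta\pi_0/4$. The coefficient in (2) is $a=1/(\ell+1)+\beta/2$, so $a(\ell+1)\ge1+\beta$.

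**The learner.** Let $\hat\pi_k$ be the frequency of label $k$. Retain the classes with $\hat\pi_k\ge\pi_0$. For each retained $k$, the *candidates* are the passing sets $B$ with $\hat p(B)\le(1+3\zeta)\hat\pi_k$.

Start with $U_k=\emptyset$. While a candidate has $\hat p^2((B\times B)\setminus U_k)>\nu$, add $B\times B$ to $U_k$. At most $1/\nu$ squares are added.

Let $\hat q_k(x)$ be the fraction of the labeled points $z$ of class $k$ with $(x,z)\in U_k$. Put $N_k=\{\hat q_k\ge1-2\zeta\}$, and let $S$ be the set of points lying in more than $\ell$ of the $N_k$. Output $H(x)=\{k:x\in N_k\}$ outside $S$, and $H(x)=\emptyset$ on $S$.

**Class masses.** For polynomially large $t$, Hoeffding's inequality gives $\max_k|\hat\pi_k-\pi_k|\le\zeta\pi_0/2$ with probability at least $1-\varepsilon/8$. Condition on the pairs and on the values of the $t$ labels, and assume that this event and that of Lemma 1 hold.

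The discarded classes have total mass at most $\varepsilon/4$. A retained class has $\pi_k\ge\pi_0/2$ and $|\hat\pi_k-\pi_k|\le\zeta\pi_k$. Since $\eta=\zeta/2$, Lemma 1 shows that $A_k$ is a candidate and that $\hat p(A_k)\ge\pi_0/4$. It also shows that every candidate for $k$ has $p(B)\le(1+6\zeta)\pi_k$.

Let $q_k(x)=p_k\{z:(x,z)\in U_k\}$. Under our conditioning, $U_k$ is fixed and the labeled points of class $k$ are i.i.d. from $p_k$. Let $E$ be the set of $x$ with $|\hat q_k(x)-q_k(x)|>\zeta$ for some retained $k$. Chebyshev's inequality gives

$$\mathbb E\,p(E)\le K/(\zeta^2\pi_0t).$$

**The true class is included.** The stopping rule and Lemma 1(a) imply

$$\int_{A_k}(1-q_k)\,dp=T_{A_k}\big((A_k\times A_k)\setminus U_k\big)\le8\nu/\pi_0+24u.$$

A point outside $N_k\cup E$ has $1-q_k>\zeta$. By Markov's inequality,

$$\sum_{k\text{ retained}}p\big(A_k\setminus(N_k\cup E)\big)\le\varepsilon/25+24Ku/\zeta.$$

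**Long lists are rare.** The sets $R_k=((S\cap N_k)\times A_k)\cap U_k$ are disjoint subsets of $S\times\mathcal X$. Split $R_k$ according to the first added square that contains each point.

Each $N_k$ is a threshold of at most $t$ disjunctions, each involving at most $1/\nu$ members of $\mathcal C$. The set $S$ is a threshold of the $N_k$. All pieces therefore belong to $\mathcal R_L$ for some $L=\mathrm{poly}(K,t,1/\nu)$, whatever the labeled points are. Applying (2) to the pieces gives

$$p(S)\ge\sum_kP(R_k)\ge\frac a{1+6\zeta}\sum_k\int_{S\cap N_k}q_k\,dp-\frac{Ks}\nu.$$

On $S\setminus E$, at least $\ell+1$ of the integrands are present and at least $1-3\zeta$. Moreover,

$$\frac{a(\ell+1)(1-3\zeta)}{1+6\zeta}\ge(1+\beta)(1-9\zeta)\ge1+\frac\beta2.$$

Hence $p(S)\ge(1+\beta/2)(p(S)-p(E))-Ks/\nu$, which gives $p(S)\le4p(E)/\beta+2Ks/(\beta\nu)$.

**Sample sizes.** Including both failure events, the expected error is at most

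$$\frac\varepsilon2+\frac\varepsilon{25}+\Big(1+\frac4\beta\Big)\frac K{\zeta^2\pi_0t}+\frac{24Ku}\zeta+\frac{2Ks}{\beta\nu}.$$

Choose $t=\mathrm{poly}(K/(\beta\varepsilon))$ so that the third term is at most $\varepsilon/8$. This fixes $L$. Then $n=d\log(d+1)\,\mathrm{poly}(K/(\beta\varepsilon))$ ensures $u\le\zeta\pi_0/4$ and makes the last two terms sum to at most $\varepsilon/8$. ∎

## Appendix E. Proof of Theorem 5

### E.1 Part (a)

Take $J=\lfloor(K-1)/2\rfloor\ge K/4$ disjoint blocks and one extra point. Each block consists of two special points $o_0,o_1$ and a copy $Z$ of $\mathbb F_2^{d-1}\times\mathbb F_2$. For $v\in\mathbb F_2^{d-1}$ and $b\in\mathbb F_2$, define the half-block

$$B_b^v=\{o_b\}\cup\{(z,i)\in Z:\langle v,z\rangle+i=b\}.$$

Let $\mathcal C$ contain all blocks, all half-blocks and the extra singleton. A shattered set with at least two points lies in one block, where $\mathcal C$ has at most $2^d+2<2^{d+1}$ traces. The VC dimension is therefore at most $d$.

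Give each block mass $\mu\le1/J$. Within it, spread a fraction $\zeta\le1/2$ uniformly over $Z$, and divide the rest equally between $o_0$ and $o_1$. The extra point has the remaining mass, forms its own class and names itself.

Independently and with equal probability, each block is either *whole*, forming one class, or *split* into $B_0^v$ and $B_1^v$ for a uniform $v$. In a split block, a respondent in $B_b^v$ is truthful with probability $1-\rho$ and otherwise names $o_{1-b}$.

We give two ways to define the whole state. In both, the sample laws under the two states of one block have total variation distance at most $1/2$, with the other blocks fixed.

**First construction.** Take $\zeta=0$. In a whole block, $o_b$ names $o_{1-b}$ with probability $(1-\rho)/2$ and itself otherwise. This satisfies (1). The probability of naming the other point differs between the two states by $3\gamma/2$. Since $\rho\ge1/4$, the Kullback–Leibler divergence between the sample laws is at most

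$$n\mu\,\frac{(3\gamma/2)^2}{\rho(1-\rho)}\le12n\mu\gamma^2.$$

Take $\mu=\min\{1/J,1/(24n\gamma^2)\}$ and apply Pinsker's inequality.

**Second construction.** Take $\zeta=5\gamma$. To generate a pair in a whole block, generate one from a split block, and replace each member lying in $Z$ by an independent uniform point of $Z$. The respondent's law is unchanged.

Given any respondent, the partner is uniform on $Z$ with probability $(1-\rho)\zeta$. It equals each special point with probability at least $\min\{\rho,(1-\rho)(1-\zeta)\}$. This satisfies (1), because $(1-\rho)\zeta\ge3\gamma$ is equivalent to $\rho\ge(1-\rho)(1-\zeta)/2$.

Let $N$ be the number of occurrences of points of this block's $Z$ in the sample, so $\mathbb EN\le2n\mu\zeta$. Condition on their positions and on the half-block of every sampled member. In the split state, these occurrences are $(z_j,b_j+\langle v,z_j\rangle)$, with independent uniform $z_j$. If the $z_j$ are linearly independent, the last bits are independent and uniform, exactly as in the whole state.

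Given $N$, linear dependence has probability at most

$$\min\{1,(2^N-1)2^{-(d-1)}\}\le N/(d-1).$$

The total variation distance is thus at most $10n\mu\gamma/(d-1)$. Take $\mu=\min\{1/J,(d-1)/(20n\gamma)\}$.

**The error.** In either construction, for each block, the learner decides incorrectly whether $o_0$ and $o_1$ share a class with probability at least $1/4$. Under every renaming, such a mistake misclassifies one of these points, at a cost of at least $\mu/4$. The average of $\mathbb E\,\mathrm{err}^\circ(\hat g)$ over the problems is therefore at least $J\mu/16$. The better of the two constructions gives the claim.

### E.2 Part (b)

Let $p$ be uniform on $\{0,1\}^2$. Let $h_1$ and $h_2$ be the two coordinates, and let $\mathcal C$ consist of their four level sets. Let $P_x$ be uniform on the three points other than the one opposite to $x$.

For either target, $P_x$ gives mass $1/3\ge(1-\rho)/2$ to both members of the class of $x$. So the two problems satisfy (1) with the same pair distribution. Under every renaming, $h_1$ and $h_2$ differ on mass at least $1/2$. Hence the two values of $\mathrm{err}^\circ(\hat g)$ sum to at least $1/2$.

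### E.3 Part (c)

Let $p$ be uniform on $[d]\times\mathbb Z_{\ell+1}$. Let $h(i,j)=j+\omega_i$, with $\omega$ uniform in $\mathbb Z_{\ell+1}^d$. Take $\mathcal C$ to be the graphs of functions $[d]\to\mathbb Z_{\ell+1}$. No member contains two points with the same $i$, so the VC dimension is at most $d$.

Each nonempty class has mass $1/(\ell+1)\ge1-\rho$. Thus $P_x=p$ satisfies (1), and the pairs are independent of $\omega$. The labels reveal at most $t$ coordinates of $\omega$. At any point with another value of $i$, the class is conditionally uniform, and a list of length $\ell$ misses it with probability at least $1/(\ell+1)$. ∎
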